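\documentclass[preprint]{imsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{eg}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rker}{R^{\mathrm{ker}}}
\newcommand{\Rlin}{R^{\mathrm{lin}}}

\begin{document}
\begin{frontmatter}
\title{Optimality of Kernel Density Estimation without Geometric Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Optimality of KDE}

\begin{abstract}
We prove that kernel density estimation is minimax over Sobolev balls with no hypothesis of symmetry, curvature or volume doubling.
On every stochastically complete Riemannian manifold, and for every $1\leq p<\infty$, a kernel estimator built from the heat semigroup attains each polynomial rate for the $L_p$-risk that any estimator attains.
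On every space of unit volume, the best kernel estimator has $L_2$-risk, truncated at $1$, within a constant factor of the minimax risk at every sample size.
This factor depends only on the order of smoothness, and not on the space or its dimension.
Both results extend to symmetric Markov semigroups and yield formulas for the minimax rate.
The idea is to replace the usual mesh of bump functions by alternatives made from the sampling noise of the estimator itself.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Directions, shapes, covariance matrices and latent positions of networks are data on curved spaces, and kernel density estimators (KDEs) have been developed for such spaces one class at a time.
There are results for closed manifolds \cite{Hendriks,Pelletier}, for the hyperbolic plane \cite{Huckemann}, and for symmetric spaces of non-compact type \cite{Asta21}.
For the last class, Asta \cite{Asta24} addresses the matching lower bound by carrying a Euclidean mesh along the exponential map and applying Assouad's Lemma.
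Cleanthous, Georgiadis, Kerkyacharian, Petrushev and Picard \cite{CGKPP} give upper bounds on metric spaces that are doubling and non-collapsed and whose heat kernels obey Gaussian bounds.
Recent minimax results treat compact manifolds under spectral growth conditions \cite{KloppNoskov} and pointwise estimation on singular domains \cite{Bertin}.

When optimality is shown in this literature, it is by computing an upper and a lower rate from the geometry and observing that they agree.
That leaves open whether KDE owes its optimality to the regularity of these spaces.
We show that it does not.
We compare the risk of a KDE directly with the minimax risk, without computing either.

Let $\X$ be a Riemannian manifold with volume measure $\mu$ and non-negative Laplacian $\Delta$, or any other \textit{Markov space} (Section \ref{sec:spaces}).
Put
$$\F=\{f\in L_p(\X)\;|\;f\text{ is a density},\ \|\Delta^{\alpha/2}f\|_p\leq Q\},\qquad
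R_n=\inf_{\hat f}\sup_{f\in\F}\E_f\|\hat f-f\|_p,$$
where $\hat f$ ranges over all estimators based on independent samples $X_1,\ldots,X_n$ from $f$.
Let $k_t$ be the kernel of $e^{-t\Delta^{\gamma/2}}$, which is the heat kernel for $\gamma=2$ and the Poisson kernel for $\gamma=1$.
With $r=\lceil\alpha/\gamma\rceil$, define a KDE and its risk at the best bandwidth by
$$\hat f_t=\frac1n\sum_{i=1}^n\sum_{j=1}^r(-1)^{j-1}\binom rj k_{jt}(X_i,\cdot),\qquad
\Rker_n=\inf_{t>0}\sup_{f\in\F}\big(\E_f\|\hat f_t-f\|_p^q\big)^{1/q}.$$
For $r=1$ and $\gamma=2$ this is a diffusion estimator in the sense of \cite{Botev}.

\begin{thm}
\label{thm:heat}
Fix the following.
\begin{enumerate}
\item a Markov space $\X$ with a heat kernel, such as any stochastically complete Riemannian manifold
\item reals $\alpha,Q>0$ and $1\leq p,q<\infty$
\item $\gamma\in\{1,2\}$, with $\gamma=1$ if $p=1$
\end{enumerate}
Then there is a constant $C$, depending only on $\alpha,p,q$, such that for all $n\geq1$,
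$$R_n\leq\Rker_n\leq C\Big(\sum_{k=0}^\infty R_{2^kn}^{\gamma/\alpha}\Big)^{\alpha/\gamma}.$$
\end{thm}

If $R_n$ behaves like a negative power of $n$, the series is geometric and the right side has the order of $R_n$.
The exponent $\gamma/\alpha$ cannot be increased when $p=q=\gamma=2$ (Example \ref{eg:gauss}).
In finite volume we can remove the series altogether by choosing the kernel freely.
For $p=2$, let
$$\Rlin_n=\inf_{K\in L_2(\X\times\X)}\ \sup_{f\in\F}\Big(\E_f\Big\|\frac1n\sum_{i=1}^nK(X_i,\cdot)-f\Big\|_2^2\Big)^{1/2}.$$

\begin{thm}
\label{thm:finite}
Fix the following.
\begin{enumerate}
\item a Markov space $\X$ with $\mu(\X)=1$
\item reals $\alpha,Q>0$, and $p=2$
\end{enumerate}
Let $B_n^2=\inf_{\lambda>0}\{Q^2\lambda^{-\alpha}+\N(\lambda)/n\}$, where $\N$ is the weighted eigenvalue count (\ref{eqn:count}).
Then there is a constant $c>0$, depending only on $\alpha$, such that for all $n\geq1$,
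$$c\min(B_n,1)\leq R_n\leq\Rlin_n\leq\sqrt2\,B_n.$$
\end{thm}

The truncation level $1$ is the norm of the uniform density.
Theorem \ref{thm:finite} is an analogue for densities of the near-optimality of linear estimators in Gaussian models \cite{DLM,JN}.
For densities, the closest results we know are the sharp asymptotics on an interval \cite{EP} and the local entropy formula of \cite{SN}, which assumes uniformly bounded densities and uses a non-linear estimator.
Here the densities and the eigenfunctions of $\Delta$ may be unbounded, and the spectrum need not be discrete.

The strategy is to show that a KDE with large variance supplies its own hard alternatives.
Choosing one point from each of $n$ pairs of sample points, and smoothing, gives a hypercube of densities whose size is the stochastic error of the KDE.
The first difficulty is that this hypercube need not lie in $\F$.
We overcome it by an induction that starts from a very large sample, and alternately halves the sample and smooths a little more.
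The second difficulty, which arises in Theorem \ref{thm:finite}, is to keep the alternatives non-negative without sup-norm bounds.
We add to each perturbation an even function of itself, which costs little in $L_2$ and cancels under a symmetric prior.

Some ingredients are borrowed.
Flipping the coordinates of a hypercube that the sample has not seen is a classical device \cite{Assouad,Devroye}.
The induction is modelled on Nash's passage from a functional inequality to a heat kernel bound \cite{Nash,Coulhon}.
Convex duality between linear estimators and covariances of priors is used in \cite{JN}.

We record four consequences.
Asymptotic statements refer to $n\to\infty$ or $t\to0$.

\begin{cor}
\label{cor:rates}
In the setting of Theorem \ref{thm:heat}, let $\psi_n=n^{-a}(\log 2n)^{a'}$ with $a>0$ and $a'\in\R$.
Then $R_n=O(\psi_n)$ if and only if $\Rker_n=O(\psi_n)$, and $R_n\asymp\psi_n$ if and only if $\Rker_n\asymp\psi_n$.
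\end{cor}

The next result identifies the dimension that governs the rate.

\begin{cor}
\label{cor:dimension}
Let $\X$ be a Markov space with heat kernel $h_t$, let $p=2$ and $D>0$, and put $\Theta(t)=\sup_{f\in\F}\int f(x)h_t(x,x)\,d\mu(x)$.
Then
$$R_n^2\asymp n^{-2\alpha/(2\alpha+D)}\quad\text{if and only if}\quad\Theta(t)\asymp t^{-D/2}.$$
The same equivalence holds for the two upper bounds alone.
\end{cor}

On a symmetric space of dimension $d$, $h_t(x,x)$ does not depend on $x$ and is asymptotic to $(4\pi t)^{-d/2}$.
This gives an independent proof of the minimax rate in \cite{Asta24}.
In the same way, $D$ is the homogeneous dimension on a Carnot group, and $D=2\log3/\log5$ on the Sierpi\'nski gasket by \cite{BP}.

\begin{cor}
\label{cor:ricci}
Let $\X$ be a complete $d$-manifold with Ricci curvature bounded below, and let $p=2$.
If $\inf_x\mu(B(x,1))>0$, then $R_n^2\asymp n^{-2\alpha/(2\alpha+d)}$.
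Otherwise $\inf_nR_n>0$.
\end{cor}

Thus no estimator is uniformly consistent on a locally symmetric space with a cusp, such as the modular surface.

\begin{cor}
\label{cor:homogeneous}
Let $\X$ be a compact connected homogeneous Riemannian manifold or a finite connected vertex-transitive graph, with $\mu(\X)=1$ and $p=2$.
Let $\nu(\lambda)$ count the eigenvalues of $\Delta$ in $(0,\lambda]$ with multiplicity.
Then for all $n$ and $Q$, the ratio of $\min(R_n^2,1)$ to
$$\min\Big(\inf_{\lambda>0}\big\{Q^2\lambda^{-\alpha}+\nu(\lambda)/n\big\},\,1\Big)$$
lies between two positive constants that depend only on $\alpha$.
\end{cor}

This covers spheres, Grassmannians and discrete cubes whose dimension grows with $n$.

Our bandwidths and kernels depend on $\alpha$ and $Q$, and we do not discuss adaptation.
We do not know whether a bound $\Rlin_n\leq C_\alpha R_n$ holds on all spaces of infinite volume.
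Loss and smoothness are measured in the same $L_p$ throughout; with different exponents, linear estimators can be suboptimal even on an interval \cite{DJKP}.

\section{Background}
\subsection{Three Standard Tools}
For a random variable $Z$ in a normed space, write $[Z]_q=(\E\|Z\|^q)^{1/q}$.
Throughout, $\epsilon_1,\epsilon_2,\ldots$ are independent uniform signs.

\begin{lem}[Kahane's inequality, {\cite[Theorem 4.7]{LT}}, \cite{LO}]
\label{lem:kahane}
For $1\leq q<\infty$ there is a constant $\kappa_q$ such that $[\sum_i\epsilon_iv_i]_q\leq\kappa_q[\sum_i\epsilon_iv_i]_1$ for all finite families $v_i$ in any normed space.
One may take $\kappa_2=\sqrt2$.
\end{lem}

\begin{lem}[van Trees inequality, \cite{GL}]
\label{lem:trees}
Fix the following.
\begin{enumerate}
\item densities $f_\xi$, $\xi\in[-1,1]^J$, on a probability space, bounded below by a positive constant, with $\xi\mapsto f_\xi$ continuously differentiable into $L_2$
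\item a continuously differentiable real function $\psi(\xi)$
\item a bounded real statistic $Y$ of $n$ independent samples from $f_\xi$
\end{enumerate}
If the $\xi_j$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$, then for each $j$,
$$\E(Y-\psi(\xi))^2\geq\frac{(\E\,\partial_j\psi(\xi))^2}{\pi^2+n\,\E\int(\partial_jf_\xi)^2/f_\xi}.$$
\end{lem}

This form follows from the one-parameter inequality by conditioning on the other coordinates and applying the Cauchy--Schwarz inequality.

\begin{lem}[Minimax theorem, \cite{Fan}]
\label{lem:fan}
Let $\mathcal L$ be a non-empty compact convex subset of a Hausdorff topological vector space, and let $\W$ be a non-empty convex set.
If $\Phi:\mathcal L\times\W\to\R$ is convex and lower semicontinuous in its first variable and concave in its second, then $\min_{\mathcal L}\sup_\W\Phi=\sup_\W\min_{\mathcal L}\Phi$.
\end{lem}

\subsection{Markov Spaces}
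\label{sec:spaces}
A \textit{Markov space} is a $\sigma$-finite standard Borel measure space $(\X,\mu)$, not reduced to one atom, with a non-negative self-adjoint operator $\Delta$ on $L_2(\X)$ such that each $e^{-t\Delta}$ sends densities in $L_2$ to densities.
The operators $e^{-t\Delta}$ then form a strongly continuous contraction semigroup on each $L_p$, $1\leq p<\infty$.
See \cite{BGL} for the general theory.
Integrals are taken against $\mu$ unless another measure is shown.

We say that $\X$ \textit{has a heat kernel} if $e^{-t\Delta}$ has a jointly measurable symmetric kernel $h_t(x,y)$ that satisfies the Chapman--Kolmogorov equations, each $h_t(x,\cdot)$ is a density, and for each $x$ there is a finite $c_x$ with
\begin{equation}
\label{eqn:local}
\sup_yh_t(x,y)\leq c_x(1+t^{-c_x})\qquad(t>0).
\end{equation}
No uniformity in $x$ is required.
The only role of (\ref{eqn:local}) is to make $\hat f_t$ an element of $L_p$.

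\begin{eg}
A Riemannian manifold, possibly with a smooth positive weight, is \textit{stochastically complete} if its heat kernel has mass $1$.
This holds for all complete manifolds with Ricci curvature bounded below, and more generally for all complete manifolds whose balls of radius $\rho$ about some point have volume $O(e^{C\rho^2})$ \cite{Grigoryan}.
Condition (\ref{eqn:local}) is automatic.
It follows from the local parabolic mean value inequality near $x$, applied to the solution $(s,z)\mapsto h_s(z,y)$, which has mass $1$ at each time.
\end{eg}

\begin{eg}
Any open subset of $\R^d$ of finite volume, with its Neumann Laplacian, is a Markov space with a heat kernel, however rough its boundary.
So is any reversible non-explosive Markov chain on a countable set with at least two points.
\end{eg}

\subsection{Sobolev Balls and Spectral Counting}
Write $\|\cdot\|$ for the $L_p$-norm, and set
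$$A=\Delta^{\gamma/2},\qquad T_t=e^{-tA},\qquad\beta=\alpha/\gamma,\qquad|u|_\alpha=\|\Delta^{\alpha/2}u\|=\|A^\beta u\|.$$
The powers are those of the generator on $L_p$ \cite{Haase}.
For $\gamma=2$ we have $k_t=h_t$.
For $\gamma=1$ we have
$$k_t=\int_0^\infty h_s\,\sigma_t(s)\,ds,\qquad\sigma_t(s)=\frac{t}{2\sqrt\pi}s^{-3/2}e^{-t^2/4s},$$
and $\sigma_t$ is a probability density.
In both cases $T_t$ is a contraction that preserves densities, $k_t(x,\cdot)$ is a bounded density, and $T_sk_t(x,\cdot)=k_{s+t}(x,\cdot)$.
The following estimates are standard; we include the proof to show that the constant is independent of $\X$.

\begin{lem}
\label{lem:smoothing}
For $p,\gamma$ as in Theorem \ref{thm:heat}, there is a constant $c_0$, depending only on $\alpha$ and $p$, such that
$$|T_tu|_\alpha\leq|u|_\alpha,\qquad|T_tu|_\alpha\leq c_0t^{-\beta}\|u\|,\qquad\|(I-T_t)^ru\|\leq c_0t^\beta|u|_\alpha.$$
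\end{lem}
\begin{proof}
The first bound holds because $T_t$ commutes with $A^\beta$.

Next, $\|tAT_t\|_{p\to p}\leq C_p$.
For $\gamma=2$ this follows from Cauchy's formula and Stein's theorem \cite[Chapter III]{Stein}, by which $e^{-z\Delta}$ is an analytic family of contractions of $L_p$ in the sector $|\arg z|<\frac\pi2(1-|2/p-1|)$.
For $\gamma=1$ we have $t\partial_t\sigma_t=(1-t^2/2s)\sigma_t$.
This function has integral $0$ and is at most $\sigma_t$, so its $L_1$-norm is at most $2$, and we may take $C_p=2$.

We now use the moment inequality $\|A^su\|\leq C_{s,r}\|u\|^{1-s/r}\|A^ru\|^{s/r}$, $0\leq s\leq r$, which holds whenever $-A$ generates a contraction semigroup \cite[Section 6.6]{Haase}.
Together with $\|A^rT_t\|_{p\to p}\leq(rC_p/t)^r$, it gives the second bound.

For the third, let $V=\int_0^tT_s\,ds$, so that $AV=I-T_t$.
The operators $V^r$ and $A^rV^r$ have norms at most $t^r$ and $2^r$.
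Hence $A^{r-\beta}V^r$ has norm at most $Ct^\beta$, and $(I-T_t)^ru=A^{r-\beta}V^rA^\beta u$.
\end{proof}

Applying $T_t$ with $t$ large to any density in $L_p$, we obtain a density $f_0\in L_p$ with
\begin{equation}
\label{eqn:centre}
|f_0|_\alpha\leq Q/2.
\end{equation}
Mixing $f_0$ with small amounts of a different smoothed density shows that $\F$ contains two distinct densities with the same null sets.
Hence $R_n>0$.
Also, $R_n$ is non-increasing in $n$.

Now suppose $\mu(\X)=1$ and $p=2$.
Let $Pu=u-\int u$, and let $H_\lambda$ be the spectral projection of $\Delta$ for $(\lambda,\infty)$.
The operator $P-2H_\lambda$ is $0$ on constants, $1$ on the remaining frequencies up to $\lambda$, and $-1$ above $\lambda$.
Let $\W$ be the convex set of bounded functions $w$ such that $1\leq w\leq1+f$ for some $f\in\F$.
Regard each $w$ as a multiplication operator, and define
\begin{equation}
\label{eqn:count}
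\N(\lambda)=\sup_{w\in\W}\tr\big(w^{1/2}(P-2H_\lambda)w^{1/2}\big)_+\in[0,\infty].
\end{equation}
Here $G_+$ is the positive part of a bounded self-adjoint operator $G$.
Its trace is the supremum of $\tr(\Pi G)$ over orthogonal projections $\Pi$ of finite rank.

\begin{eg}
\label{eg:weyl}
Taking $w=1$ shows that $\N(\lambda)$ is at least the rank of $P-H_\lambda$.
So Theorem \ref{thm:finite} turns any lower bound on the number of eigenvalues into a minimax lower bound, with no information about the eigenfunctions.
\end{eg}

\section{Main Proofs}
\subsection{Heat and Poisson Kernels}
We work in the setting of Theorem \ref{thm:heat}.
The first lemma takes the place of Assouad's Lemma.
The densities in it may overlap arbitrarily and need not belong to $\F$.

\begin{lem}
\label{lem:cube}
Let $u_i^+,u_i^-$, $1\leq i\leq m$, be densities in the domain of $A^\beta$.
Put $F_\epsilon=\frac1m\sum_iu_i^{\epsilon_i}$ and $v_i=\frac1{2m}(u_i^+-u_i^-)$.
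Then
$$\E\Big\|\sum_{i=1}^m\epsilon_iv_i\Big\|\leq512\,R_m\Big(1+\frac{\E|F_\epsilon|_\alpha}{Q}\Big).$$
\end{lem}
\begin{proof}
Call the left side $V$, and put $W=\E|F_\epsilon|_\alpha$.
Define $\theta\in(0,\frac12]$ and densities $g_\epsilon$ by
$$1/\theta=2+128\,W/Q,\qquad g_\epsilon=(1-\theta)f_0+\theta F_\epsilon.$$
By (\ref{eqn:centre}) and Markov's inequality, $\mathbb P(g_\epsilon\notin\F)\leq2\theta W/Q\leq1/64$.

Independently of $\epsilon$, draw independent labels $\ell_1,\ldots,\ell_m$, each equal to $0$ with probability $1-\theta$ and to any given $i\in\{1,\ldots,m\}$ with probability $\theta/m$.
Given the signs and labels, draw the $X_j$ independently, from $f_0$ if $\ell_j=0$ and from $u_i^{\epsilon_i}$ if $\ell_j=i$.
Conditionally on $\epsilon$ alone, $X=(X_1,\ldots,X_m)$ is an independent sample from $g_\epsilon$.

Let $U$ be the set of $i\in\{1,\ldots,m\}$ that do not occur as labels, and obtain $\epsilon'$ from $\epsilon$ by reversing the signs in $U$.
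Then $(\epsilon',X)$ has the same law as $(\epsilon,X)$, and
$$g_\epsilon-g_{\epsilon'}=2\theta Y,\qquad Y=\sum_{i\in U}\epsilon_iv_i.$$
Each $i$ lies in $U$ with the same probability $(1-\theta/m)^m\geq\frac12$.
Jensen's inequality conditional on $\epsilon$ therefore gives $\E\|Y\|\geq V/2$.
Jensen's inequality for the signs outside $U$, followed by Lemma \ref{lem:kahane}, gives $\E\|Y\|^2\leq2V^2$.

Let $\Omega$ be the event that $g_\epsilon$ and $g_{\epsilon'}$ both lie in $\F$.
Its complement has probability at most $1/32$, so
$$\E\|Y\|1_\Omega\geq V/2-(2V^2/32)^{1/2}=V/4.$$
For any estimator $\hat f$, the triangle inequality and the equality of laws give
$$2\theta\,\E\|Y\|1_\Omega\leq2\,\E\|\hat f(X)-g_\epsilon\|1_{\{g_\epsilon\in\F\}}\leq2\sup_{f\in\F}\E_f\|\hat f-f\|.$$
Hence $V\leq4R_m/\theta$, which implies the claim.
\end{proof}

\begin{lem}
\label{lem:nash}
Let $u_1,\ldots,u_m$ be independent and identically distributed random densities with $\|u_i\|+|u_i|_\alpha$ bounded, and let $\bar u$ be their average.
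Then, with $c_1=1024\,\kappa_q$,
$$[\bar u-\E\bar u]_q\leq c_1R_m\Big(1+\frac{[A^\beta\bar u]_q}{Q}\Big).$$
\end{lem}
\begin{proof}
Let the $u_i^\pm$ be $2m$ independent copies of $u_1$, independent of the signs, and define $F_\epsilon$ and $v_i$ as in Lemma \ref{lem:cube}.
By Jensen's inequality and the symmetry of each $v_i$,
$$[\bar u-\E\bar u]_q\leq2\Big[\sum_iv_i\Big]_q=2\Big[\sum_i\epsilon_iv_i\Big]_q.$$
Conditionally on the $u_i^\pm$, Lemmas \ref{lem:kahane} and \ref{lem:cube} give
$$\Big(\E_\epsilon\Big\|\sum_i\epsilon_iv_i\Big\|^q\Big)^{1/q}\leq512\,\kappa_qR_m\Big(1+\frac{(\E_\epsilon|F_\epsilon|_\alpha^q)^{1/q}}{Q}\Big).$$
Take $q$-th moments over the $u_i^\pm$, and note that $F_\epsilon$ has the law of $\bar u$.
\end{proof}

We now iterate Lemma \ref{lem:nash} to bound the stochastic error
$$Z_t=\frac1n\sum_{i=1}^nk_t(X_i,\cdot)-T_tf.$$
We do not assume in advance that $Z_t$ has any finite moment.

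\begin{lem}
\label{lem:iteration}
Fix $n$, put $\tau_k=(6c_0c_1R_{2^kn}/Q)^{1/\beta}$, and suppose that $\tau=\sum_{k\geq0}\tau_k$ is finite.
Then $[Z_t]_q\leq3c_1R_n$ for all $f\in\F$ and all $t\geq3\tau$.
\end{lem}
\begin{proof}
Fix $f\in\F$.
For $a>0$ let $E_a=\{x\;|\;\|k_\tau(x,\cdot)\|>a\}$, and define a truncated kernel by
$$\varphi(x)=\begin{cases}k_\tau(x,\cdot)&x\notin E_a,\\ T_\tau(f1_{E_a})\big/\int_{E_a}f&x\in E_a.\end{cases}$$
If $\int_{E_a}f=0$, the second case almost surely does not occur and we ignore it.
For independent samples $X_i$ from $f$, the $\varphi(X_i)$ are random densities, bounded in $L_p$, with mean $T_\tau f$.
Put
$$\delta_m(s)=\Big[\frac1m\sum_{i=1}^mT_s\varphi(X_i)-T_{s+\tau}f\Big]_q\qquad(s\geq0).$$
This quantity has the following properties.
\begin{enumerate}
\item[(a)] It is non-increasing in $s$, since the $T_s$ are contractions.
\item[(b)] $\delta_m(0)\to0$ as $m\to\infty$, by the law of large numbers in the separable space $L_p$ and bounded convergence.
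\item[(c)] $\delta_m(s)\leq2\delta_{2m}(s)$, by Jensen's inequality applied to the last $m$ summands.
\item[(d)] If $s'>0$ and $c_0\delta_m(s)\leq Q(s')^\beta$, then $\delta_m(s+s')\leq3c_1R_m$.
\end{enumerate}
To see (d), apply Lemma \ref{lem:nash} to $u_i=T_{s+s'}\varphi(X_i)$.
These are bounded in the required sense by Lemma \ref{lem:smoothing}, which also gives
$$[A^\beta\bar u]_q\leq|T_{s+s'+\tau}f|_\alpha+c_0(s')^{-\beta}\delta_m(s)\leq2Q.$$

Write $m_k=2^kn$.
By (b) and (d), there is an integer $k^*$ with $\delta_{m_{k^*}}(\tau)\leq3c_1R_{m_{k^*}}$.
Suppose that $\delta_{m_{k+1}}(s)\leq3c_1R_{m_{k+1}}$ for some $k\geq0$ and some $s$.
By (c) and the monotonicity of $R_m$,
$$c_0\delta_{m_k}(s)\leq6c_0c_1R_{m_k}=Q\tau_k^\beta.$$
So (d) gives $\delta_{m_k}(s+\tau_k)\leq3c_1R_{m_k}$.
Descending from $k^*$ to $0$ and using (a), we obtain
$$\delta_n(2\tau)\leq\delta_n\Big(\tau+\sum_{k<k^*}\tau_k\Big)\leq3c_1R_n.$$

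This bound does not involve $a$.
For each sample, $T_{2\tau}\varphi(X_i)=k_{3\tau}(X_i,\cdot)$ for all $i\leq n$ once $a$ is large enough.
Fatou's Lemma gives $[Z_{3\tau}]_q\leq3c_1R_n$.
Finally, $Z_t=T_{t-3\tau}Z_{3\tau}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heat}]
The first inequality holds because $q\geq1$.
For the second, we may assume that the series converges.
We have
$$\hat f_t-f=\sum_{j=1}^r(-1)^{j-1}\binom rjT_{(j-1)t}Z_t-(I-T_t)^rf.$$
So Lemma \ref{lem:smoothing} gives, for all $t>0$ and $f\in\F$,
\begin{equation}
\label{eqn:biasvariance}
[\hat f_t-f]_q\leq2^r[Z_t]_q+c_0Qt^\beta.
\end{equation}
Take $t=3\tau$.
By Lemma \ref{lem:iteration}, the first term is at most $3\cdot2^rc_1R_n$.
The second term equals $6\cdot3^\beta c_0^2c_1(\sum_kR_{2^kn}^{1/\beta})^\beta$.
\end{proof}

The proof has two immediate variants.
First, let $p=2$ and let $\phi$ be a Borel function with $|\phi(s)|\leq ae^{-s}$ and $|1-\phi(s)|\leq as^\beta$ for $s\geq0$.
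By the spectral theorem, the KDE whose kernel is that of $\phi(tA)$ has error at most $a\|Z_t\|+aQt^\beta$, so the theorem holds for it too.
This includes the sharp frequency cutoff $\phi=1_{[0,1]}$.

Second, the theorem holds on stochastically incomplete manifolds if densities are allowed to have mass at most $1$, an observation being lost with the remaining probability.
A lost observation is assigned the kernel $0$, and the proof is unchanged.

\subsection{General Kernels in Finite Volume}
We now work in the setting of Theorem \ref{thm:finite}.
For self-adjoint operators, $\preceq$ denotes the order of quadratic forms.

\begin{lem}
\label{lem:upper}
For every $\lambda>0$, $(\Rlin_n)^2\leq2Q^2\lambda^{-\alpha}+\N(\lambda)/n$.
\end{lem}
\begin{proof}
Assume $\N(\lambda)<\infty$.
Let $\mathcal L$ be the set of Hilbert--Schmidt operators $L$ on $L_2(\X)$ such that
$$\|L\|_{HS}^2\leq\N(\lambda),\qquad\|(P-L)u\|\leq\sqrt2\,\|H_\lambda u\|\quad\text{for all }u.$$
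This set is convex, closed and bounded, and hence weakly compact.
Write $Lu=\int u(x)\,l(x,\cdot)\,d\mu(x)$ with $l\in L_2(\X\times\X)$, and define
$$\Phi(L,w)=\|Lw^{1/2}\|_{HS}^2=\int w(x)\|l(x,\cdot)\|^2\,d\mu(x)\qquad(w\in\W).$$
This function is affine in $w$.
It is convex and continuous in $L$, and hence weakly lower semicontinuous.

Fix $w\in\W$ and let $M=w^{-1/2}\big(w^{1/2}(P-2H_\lambda)w^{1/2}\big)_+w^{-1/2}$.
Then $M\succeq0$ and $P-2H_\lambda\preceq M$, so
$$\|Pu\|^2\leq\|\sqrt2H_\lambda u\|^2+\|M^{1/2}u\|^2.$$
As in Douglas's factorization lemma \cite{Douglas}, the map $(\sqrt2H_\lambda u,M^{1/2}u)\mapsto Pu$ is well defined and extends to a contraction $L_2\oplus L_2\to L_2$.
Thus $P=\sqrt2\,\Gamma_1H_\lambda+\Gamma_2M^{1/2}$ for contractions $\Gamma_1,\Gamma_2$.
Since $w\geq1$, the operator $L=\Gamma_2M^{1/2}$ satisfies
$$\|L\|_{HS}^2\leq\|Lw^{1/2}\|^2_{HS}\leq\tr(w^{1/2}Mw^{1/2})\leq\N(\lambda).$$
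So $L\in\mathcal L$ and $\Phi(L,w)\leq\N(\lambda)$.

By Lemma \ref{lem:fan}, a single $L\in\mathcal L$ has $\Phi(L,w)\leq\N(\lambda)$ for all $w\in\W$.
Use the kernel $K=1+l$, and let $f\in\F$.
The estimator has mean $1+Lf$, so its squared bias is
$$\|(P-L)f\|^2\leq2\|H_\lambda f\|^2\leq2Q^2\lambda^{-\alpha}.$$
Its variance is at most $n^{-1}\int f(x)\|l(x,\cdot)\|^2\,d\mu(x)$.
Taking $w=1+\min(f,a)$ and letting $a\to\infty$ bounds this by $\N(\lambda)/n$.
\end{proof}

Conversely, a large value of $\N(\lambda)$ yields many directions in which $f$ is hard to estimate.
Put $S=e^{-\Delta/\lambda}$.

\begin{lem}
\label{lem:directions}
Suppose $b>0$ and $\N(\lambda)>nb^2$.
Then there are $f\in\F$ and non-zero orthogonal functions $v_1,\ldots,v_J\in L_2$ of integral $0$ such that
\begin{equation}
\label{eqn:directions}
\sum_j\|v_j\|^2=b^2,\qquad\sum_j\langle Sv_j,v_j\rangle\geq\frac{b^2}{2e},\qquad\max_j\int\frac{v_j^2}{1+f}\leq\frac6n.
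\end{equation}
\end{lem}
\begin{proof}
Choose $f\in\F$, a bounded $w$ with $1\leq w\leq1+f$, and a finite rank orthogonal projection $\Pi$ such that $\tr(\Pi w^{1/2}(P-2H_\lambda)w^{1/2})>nb^2$.
Put $\Sigma=Pw^{1/2}\Pi w^{1/2}P$.
Then $\Sigma\succeq0$ and $\tr\Sigma-2\tr(H_\lambda\Sigma)>nb^2$.
In particular $\tr\Sigma>nb^2$ and $\tr(H_\lambda\Sigma)\leq\frac12\tr\Sigma$.
Since $S\succeq e^{-1}(I-H_\lambda)$, we get $\tr(S\Sigma)\geq\tr\Sigma/2e$.
Since $w\geq1$ and $\int w\leq2$, we also have
$$\langle\Sigma u,u\rangle\leq\int w(Pu)^2\leq2\int wu^2+4\Big(\int u\Big)^2\leq6\int wu^2.$$

Diagonalize $b^2\Sigma/\tr\Sigma=\sum_jv_j\otimes v_j$, with the $v_j$ non-zero and orthogonal.
They lie in the range of $P$, and the first two assertions of (\ref{eqn:directions}) hold.
Moreover $\langle v_j,u\rangle^2\leq\frac6n\int wu^2$ for all $u$.
Taking $u=v_j/w$ gives $\int v_j^2/w\leq6/n$, which implies the third.
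\end{proof}

\begin{lem}
\label{lem:lower}
There is a constant $c'>0$, depending only on $\alpha$, such that $R_n\geq c'b$ whenever $b=Q\lambda^{-\alpha/2}\leq1$ and $\N(\lambda)>nb^2$.
\end{lem}
\begin{proof}
Take $f$ and the $v_j$ from Lemma \ref{lem:directions}.
Let $c_2=\sup_{s>0}s^{\alpha/2}e^{-s}$ and $\theta=1/(5+3c_2)$.
For $\xi\in[-1,1]^J$ define
$$G_\xi=\sum_j\xi_jv_j,\qquad U_\xi=G_\xi+\sqrt{G_\xi^2+b^2},\qquad f_\xi=1+\theta SP(f+U_\xi).$$

We first check that $f_\xi\in\F$.
Orthogonality gives $\|G_\xi\|\leq b$.
Thus $U_\xi\geq0$ and $\int U_\xi\leq\|U_\xi\|\leq3b\leq3$.
The operator $S$ preserves positivity, integrals and constants.
So $\int f_\xi=1$ and
\begin{equation}
\label{eqn:positive}
f_\xi\geq1-4\theta+\theta Sf\geq\theta S(1+f)\geq\theta.
\end{equation}
By the spectral theorem, $|f_\xi|_\alpha\leq\theta(Q+3bc_2\lambda^{\alpha/2})\leq Q$.

Next we bound the Fisher information.
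By dominated convergence, $\xi\mapsto f_\xi$ is continuously differentiable into $L_2$, with
$$\partial_jf_\xi=\theta SP(\omega_\xi v_j),\qquad\omega_\xi=1+\frac{G_\xi}{\sqrt{G_\xi^2+b^2}}\in(0,2).$$
Write $g=1+f$ and $z=\omega_\xi v_j$.
The Cauchy--Schwarz inequality for the positivity preserving operator $S$ reads $(Sy)^2\leq S(y^2/g)\,Sg$.
Also $(\int z)^2\leq2\int z^2/g$ and $\int1/g\leq1$.
With (\ref{eqn:positive}) and (\ref{eqn:directions}), these give
$$\int\frac{(\partial_jf_\xi)^2}{f_\xi}\leq\theta\int\frac{(Pz)^2}{g}\leq6\theta\int\frac{z^2}{g}\leq\frac{144\,\theta}{n}\leq\frac{29}{n}.$$

Give $\xi$ the prior of Lemma \ref{lem:trees}.
It is symmetric under $\xi\mapsto-\xi$, so $\E\,\omega_\xi=1$ pointwise.
Hence $\E\,\partial_jf_\xi=\theta Sv_j$.

All the $f_\xi$ lie in the closed ball of radius $3\theta b$ about $1+\theta SPf$.
Projecting an estimator $\hat f$ onto this ball does not increase its distance to any $f_\xi$, so we may assume that it takes values in the ball.
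Apply Lemma \ref{lem:trees} to $Y=\langle\hat f,v_j\rangle/\|v_j\|$ and $\psi(\xi)=\langle f_\xi,v_j\rangle/\|v_j\|$, noting that $\pi^2+29<40$.
Bessel's inequality, the Cauchy--Schwarz inequality and (\ref{eqn:directions}) then give
$$\E\|\hat f-f_\xi\|^2\geq\frac{\theta^2}{40}\sum_j\frac{\langle Sv_j,v_j\rangle^2}{\|v_j\|^2}\geq\frac{\theta^2}{40\,b^2}\Big(\sum_j\langle Sv_j,v_j\rangle\Big)^2\geq\frac{\theta^2b^2}{160\,e^2}.$$
Since $\|\hat f-f_\xi\|\leq6\theta b$, it follows that $\E\|\hat f-f_\xi\|\geq\theta b/(960\,e^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Clearly $R_n\leq\Rlin_n$, and Lemma \ref{lem:upper} gives $\Rlin_n\leq\sqrt2B_n$.
Let $0<b<\min(1,B_n/\sqrt2)$ and choose $\lambda$ with $Q\lambda^{-\alpha/2}=b$.
By the definition of $B_n$, we have $\N(\lambda)/n\geq B_n^2-b^2>b^2$.
Lemma \ref{lem:lower} gives $R_n\geq c'b$.
Hence $R_n\geq c'\min(1,B_n)/\sqrt2$.
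\end{proof}

\subsection{Consequences and Sharpness}
In the next three proofs, constants may depend on $\X$, $Q$ and the fixed exponents.

\begin{proof}[Proof of Corollary \ref{cor:rates}]
We have $\psi_{2^kn}\leq C2^{-ka/2}\psi_n$ for all $k$ and $n$.
So Theorem \ref{thm:heat} gives the first equivalence, and shows that $R_n\asymp\psi_n$ implies $\Rker_n\asymp\psi_n$.

Conversely, suppose $\Rker_n\asymp\psi_n$.
Then $R_n=O(\psi_n)$.
Splitting the series in Theorem \ref{thm:heat} after $k_0$ terms gives, for large $n$,
$$c\,\psi_n^{1/\beta}\leq k_0R_n^{1/\beta}+C2^{-k_0a/2\beta}\psi_n^{1/\beta},$$
with $c,C>0$ independent of $k_0$ and $n$.
Fix $k_0$ so large that the last term is at most half the left side.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dimension}]
Take $q=\gamma=2$, and let $v(t)=\sup_{f\in\F}\E_f\|h_t(X_1,\cdot)-T_tf\|^2$.
This function is non-increasing, and $\sup_f[Z_t]_2^2=v(t)/n$.
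Since $\|h_t(x,\cdot)\|^2=h_{2t}(x,x)$, we have
\begin{equation}
\label{eqn:theta}
v(t)\leq\Theta(2t)\leq v(t)+\sup_{f\in\F}\|f\|^2.
\end{equation}
The last supremum is finite as soon as some $R_m$ is finite.
Indeed, Lemma \ref{lem:cube} with $u_1^+=u$ and every other $u_i^\pm$ equal to $f_0$ gives
\begin{equation}
\label{eqn:twopoint}
\frac{\|u-f_0\|}{2m}\leq512\,R_m\Big(2+\frac{|u|_\alpha}{mQ}\Big)
\end{equation}
for every density $u$ in the domain of $\Delta^{\alpha/2}$.
Also, (\ref{eqn:biasvariance}) gives
\begin{equation}
\label{eqn:upper}
R_n^2\leq C\big(t^\alpha+v(t)/n\big)\qquad(t>0).
\end{equation}

Let $s_n=n^{-2/(2\alpha+D)}$, so that $ns_n^\alpha=s_n^{-D/2}$.
If $\Theta(t)=O(t^{-D/2})$, then (\ref{eqn:theta}) and (\ref{eqn:upper}) at $t=s_n$ give $R_n^2=O(s_n^\alpha)$.
Conversely, if $R_n^2=O(s_n^\alpha)$, then $\tau=O(s_n)$ in Lemma \ref{lem:iteration}.
So there is a constant $C'$ such that, for large $n$,
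\begin{equation}
\label{eqn:converse}
v(C's_n)\leq9c_1^2\,nR_n^2.
\end{equation}
The right side is $O(s_n^{-D/2})$.
Monotonicity of $v$ and (\ref{eqn:theta}) give $\Theta(t)=O(t^{-D/2})$.

Now assume these equivalent upper bounds.
If $\Theta(t)\geq ct^{-D/2}$ for small $t$, then (\ref{eqn:theta}) and (\ref{eqn:converse}) bound $R_n^2$ below by a positive multiple of $s_n^\alpha$.
If $R_n^2\geq cs_n^\alpha$, then (\ref{eqn:upper}) at $t=\eta s_n$, with $\eta>0$ small and fixed, bounds $v(\eta s_n)$ below by a positive multiple of $s_n^{-D/2}$.
The lower bound on $\Theta$ follows by monotonicity and (\ref{eqn:theta}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ricci}]
The Li--Yau estimates \cite{LiYau,SC} give $h_t(x,x)\asymp1/\mu(B(x,\sqrt t))$, uniformly in $x$ and $0<t\leq2$.
Bishop--Gromov comparison gives $c\rho^d\mu(B(x,2))\leq\mu(B(x,\rho))\leq C\rho^d$ for $\rho\leq2$.
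In the first case, therefore, $\Theta(t)\asymp t^{-d/2}$ and Corollary \ref{cor:dimension} applies.

In the second case, let $u=h_1(x,\cdot)$.
Then $\|u\|^2=h_2(x,x)$ is unbounded in $x$.
On the other hand, $|u|_\alpha^2\leq Ch_1(x,x)\leq C'\|u\|^2$ by Lemma \ref{lem:smoothing}.
Letting $\|u\|\to\infty$ in (\ref{eqn:twopoint}) gives $R_m\geq Q/(1024\sqrt{C'})$ for every $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:homogeneous}]
The kernel of the projection $P-H_\lambda$ is invariant under a transitive group, so it equals $\nu(\lambda)$ on the diagonal.
Since $P-2H_\lambda\preceq P-H_\lambda$, the trace in (\ref{eqn:count}) is at most $\nu(\lambda)\int w\leq2\nu(\lambda)$.
With Example \ref{eg:weyl}, this gives $\nu\leq\N\leq2\nu$.
Now apply Theorem \ref{thm:finite}.
\end{proof}

Finally, we show that the exponent in Theorem \ref{thm:heat} is sharp.

\begin{eg}
\label{eg:gauss}
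Let $\mu$ be the standard Gaussian measure on $\R$, let $\Delta=-\partial_x^2+x\partial_x$, and take $p=q=\gamma=2$.
The normalized Hermite polynomial $\chi_j$ has eigenvalue $j$.
Hypercontractivity and Mehler's formula \cite{BGL} give
$$\|\chi_j\|_4^2\leq3^j,\qquad h_t(x,x)=(1-e^{-2t})^{-1/2}\exp\Big(\frac{x^2}{1+e^t}\Big).$$
Every $f\in\F$ has $\|f\|_2\leq1+Q$.
So the projection estimator of degree $k\geq1$ has mean squared error at most $Q^2k^{-\alpha}+(1+Q)3^{k+1}/n$.
Taking $k=\lceil\frac12\log_3n\rceil$ shows that $R_n=O((\log n)^{-\alpha/2})$.
Hence $\sum_kR_{2^kn}^s\to0$ for every $s>2/\alpha$.

Yet $\Rker_n$ does not tend to $0$.
Let $g$ be the density of $N(0,3/2)$ with respect to $\mu$.
It is the image, under the heat semigroup at a positive time, of the density of $N(0,7/4)$, which lies in $L_2(\mu)$.
So $f=1-\eta+\eta g$ lies in $\F$ for small $\eta>0$.
The multiplier $1-(1-e^{-tj})^r$ of $\hat f_t$ is at least $e^{-tj}$, so the kernel of $\hat f_t$ at $x$ has squared norm at least $h_{2t}(x,x)$.
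If $e^{2t}\leq2$, this is not integrable against $N(0,3/2)$, and $\hat f_t$ has infinite mean squared error.
If $e^{2t}>2$, its bias is at least $(1-2^{-1/2})^r\|f-1\|_2$.

Thus Theorem \ref{thm:heat} fails if $2/\alpha$ is replaced by any larger exponent.
Theorem \ref{thm:finite} still applies to this space, and provides a different kernel that attains the minimax rate.
\end{eg}

\end{document}
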